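# Random Permutations Give newGLMNET a Dimension-free Local Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Ho and Lin (2012) proved that newGLMNET converges linearly for L1-regularized logistic regression if the loss is strictly convex and every sub-problem is solved exactly. The implemented method instead runs a bounded number of coordinate descent cycles, with random permutations, shrinking and a heuristic stopping rule. We prove that this method converges linearly in expectation on every data set. Near the solution set, its rate depends on the data only through a coordinate-wise condition number $\kappa^*$. No factor involving the number of features $n$ or the largest eigenvalue of the Hessian appears. When the solution is unique, the dependence on $\kappa^*$ is optimal for this method, up to a factor determined by its parameters. With a fixed cyclic order, some problems need a factor of order $n^2$ more iterations.

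The main step applies to any convex quadratic function plus a separable convex term. Under quadratic growth, coordinate descent with random permutations attains the linear rate known for independent sampling, up to an absolute constant.

**Keywords:** L1 regularization, logistic regression, coordinate descent, random permutation, linear convergence

## 1. Introduction

Given training pairs $(x_i,y_i)\in\mathbf R^n\times\{-1,+1\}$, $i=1,\dots,l$, and $C>0$, L1-regularized logistic regression solves

$$\min_w\ f(w)\equiv\|w\|_1+L(w),\qquad L(w)\equiv C\sum_{i=1}^l\log(1+e^{-y_iw^Tx_i}).\tag{1}$$

Let $X$ be the matrix with rows $x_i^T$. We write $f^*$ for the optimal value, $W^*$ for the solution set, and $\Delta(w)\equiv f(w)-f^*$.

A standard solver for (1) is newGLMNET (Yuan et al., 2012), which minimizes a sequence of quadratic models by coordinate descent (CD). Its authors proved linear convergence for strictly convex $L$ and exactly minimized models. They left the inexact case open.

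Later work relaxed both assumptions for related methods. Yue et al. (2019), Mordukhovich et al. (2023) and Lee and Wright (2026) obtain superlinear convergence under error bounds. They require increasingly accurate inner solutions, so their iterations do not have bounded cost. Lee and Wright (2019a) and Peng et al. (2018) obtain linear convergence with a fixed number of inner iterations, taking the rate of the inner solver as an input. Scheinberg and Tang (2016) analyze an inner solver that samples coordinates independently.

The total work therefore depends on what one CD cycle achieves. In newGLMNET a cycle follows a random permutation, a choice made on experimental grounds. The general guarantees known to us for this order can be $n^2$ times weaker than those for independent sampling. We remove this gap for the sub-problems of newGLMNET and carry the improvement over to the whole method.

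Section 2 reviews the method and the existing bounds. Section 3 analyzes CD with random permutations. Section 4 gives the main convergence theorem, and Section 5 gives two lower bounds. Section 6 concludes. Proofs are in the appendices.

## 2. newGLMNET and the Weakness of Existing Bounds

### 2.1 newGLMNET

Fix $\nu>0$, $\beta,\sigma\in(0,1)$ and an integer $P\ge1$. Yuan et al. use $\nu=10^{-12}$, $\beta=0.5$, $\sigma=0.01$ and $P=1000$. Let $H(w)\equiv\nabla^2L(w)+\nu I$. The model at $w^k$ is

$$q_k(d)\equiv\nabla L(w^k)^Td+\tfrac12d^TH(w^k)d+\|w^k+d\|_1-\|w^k\|_1 .$$

An iteration of their Algorithms 3 and 4 has three parts.

1. **Outer shrinking.** A working set $J$ is chosen from information already available. Every $j\notin J$ satisfies $w_j^k=0$ and $|\nabla_jL(w^k)|<1$.

2. **Inner iterations.** Starting from $d=0$, at most $P$ cycles of exact one-variable minimizations of $q_k$ are run on variables in $J$. Each cycle uses a fresh uniformly random permutation. After each cycle, an adaptive test decides whether to stop.

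3. **Line search.** We set $w^{k+1}=w^k+\lambda d$, where $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ satisfying
$$f(w^k+\lambda d)-f(w^k)\le-\sigma\lambda\Gamma,\qquad \Gamma\equiv-q_k(d)+\tfrac12d^TH(w^k)d.\tag{2}$$

Condition (2) is their sufficient decrease condition with their choice $\gamma=0$.

The inner iterations have their own shrinking rule. It is inactive in the first cycle. Afterwards it discards a variable only when that variable is visited and its CD step is zero. Hence **the first cycle, and the second if it is run, are complete CD cycles over $J$**. Our upper bounds use nothing about later cycles except that they do not increase $q_k$.

We set the outer stopping tolerance to zero, and keep $w^k$ constant if it reaches $W^*$.

### 2.2 Existing Bounds for CD

Consider a convex quadratic function of $N$ variables whose Hessian has unit diagonal. Let $\mu$ be its smallest positive eigenvalue and $\Lambda\in[1,N]$ its largest. Table 1 lists the number of cycles needed to reduce the error by a constant factor.

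| Order of coordinates | Cycles | Source |
|---|---|---|
| Independent sampling | $O(1/\mu)$ | Leventhal and Lewis (2010); Nesterov (2012) |
| Fixed cyclic order | $\Theta(N^2/\mu)$ in the worst case | Sun and Ye (2021) |
| Random permutation | $O(\Lambda^2/\mu)$ | Oswald and Zhou (2017) |
| Random permutation | $O(1/\mu)$ | Corollary 3 below |

Table 1: Bounds for quadratic functions. For random orders, the error is the expected gap in function value.

The first bound extends to separable nonsmooth terms (Richtárik and Takáč, 2014). For random permutations, comparable rates have been proved for special classes of Hessians (Lee and Wright, 2019b; Wright and Lee, 2020; Gürbüzbalaban et al., 2020; Kim et al., 2025). Sun et al. (2020) treat general quadratics, but bound the expected iterate rather than the expected error. A general comparison was proposed through the matrix inequalities of Recht and Ré (2012), but Lai and Lim (2020) and De Sa (2020) found counterexamples.

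## 3. CD with Random Permutations

In this section we consider

$$q(d)\equiv g^Td+\tfrac12d^THd+\psi(d),\qquad \psi(d)\equiv\sum_{j=1}^N\psi_j(d_j).\tag{3}$$

Here $H$ is positive semi-definite with positive diagonal. Each $\psi_j:\mathbf R\to\mathbf R\cup\{+\infty\}$ is closed and convex, with $\psi_j(0)=0$. Define

$$\|u\|_{\rm dg}^2\equiv\sum_jH_{jj}u_j^2 .$$

A *random cycle* minimizes $q$ exactly in each variable once, following a uniformly random permutation independent of the past.

### 3.1 One Cycle

CD is invariant under rescaling of the variables. We may thus assume $H_{jj}=1$, so that $\|\cdot\|_{\rm dg}$ is the Euclidean norm. Write $H=A^TA$, where $A$ has unit columns $a_j$. For a starting point $x$ with $\psi(x)<\infty$, define

$$\rho_j^x(t)\equiv\max_s\left\{-ts-\tfrac12s^2-\psi_j(x_j+s)+\psi_j(x_j)\right\},\tag{4}$$

$$\phi_j^x(z)\equiv\rho_j^x(g_j+a_j^Tz),\qquad \Phi^x(z)\equiv\sum_j\phi_j^x(z).$$

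When a cycle reaches variable $j$, that variable still equals $x_j$. If the current point is $d$, the step therefore decreases $q$ by exactly $\phi_j^x(Ad)$.

The difficulty with permutations is that $\Phi^x$ might be concentrated on variables already visited, which the cycle cannot use again. The following lemma shows that, on average, this costs only a constant factor.

**Lemma 1.** *Let $d^0=x,d^1,\dots,d^N$ be the points of a random cycle, and let $z_t=Ad^t$. Then*

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\,\Phi^x(z_t)\le3\,\mathbb E\,[q(x)-q(d^N)].$$

The proof postpones a visited variable and compares the two runs by nonexpansiveness. This idea comes from the stability analysis of stochastic gradient methods (Hardt et al., 2016; Lei and Ying, 2020). It has been applied to sampling without replacement by Nagaraj et al. (2019) and, for products of projections, by Evron et al. (2025). Here we use it to bound the progress of a CD cycle from below.

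### 3.2 Nonsmooth Terms and Adaptive Stopping

If $\psi=0$, then $\Phi^x(z_t)=\frac12\|\nabla q(d^t)\|^2$, and Lemma 1 immediately gives a rate. In general, $\Phi^x(z_t)$ combines the gradient at $d^t$ with the nonsmooth term at $x$, so we must also control $\|A(d^t-x)\|$. If the procedure stops after one cycle, the quantity $\Gamma$ in (2) provides this control. Otherwise, we show that a large displacement forces a large expected decrease in the second cycle.

**Theorem 2.** *Run a random cycle on (3) from $0$. Depending on its outcome, either stop, or run a second random cycle followed by any steps that do not increase $q$. Let $d$ be the final point, and set*

$$\Gamma=-q(d)+\tfrac12d^THd,\qquad G=\mathbb E\,\Gamma .$$

*There are a random vector $\hat d$ and a random number $B\ge0$ such that*

$$-(g+H\hat d)^Tu-\psi(u)\le B+\sqrt{2B}\,\|u\|_{\rm dg}\quad\text{for all }u,\tag{5}$$

$$\mathbb EB\le3G,\qquad \mathbb E\|\hat d\|_{\rm dg}^2\le2G,\qquad \mathbb E\,\hat d^TH\hat d\le288G.\tag{6}$$

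*If the second cycle is always run, the same conclusions hold with $\Gamma=-q(d)$.*

**Corollary 3.** *Suppose $q$ attains its minimum $q^*$, and start CD from $0$.*

*(a) Let $\psi=0$, and let $\mu$ be the smallest positive eigenvalue of $H$ after scaling to unit diagonal. One random cycle gives*
$$\mathbb E\,q(d)-q^*\le\frac{q(0)-q^*}{1+\mu/3}.$$

*(b) Let $\psi$ be general, and suppose some minimizer $u$ satisfies $\|u\|_{\rm dg}^2\le\kappa\,(q(0)-q^*)$. Two random cycles give*
$$\mathbb E\,q(d)-q^*\le\Big(1-\frac1{294+6\kappa}\Big)(q(0)-q^*).$$

By translation, the corollary applies at any starting point. If the growth condition in (b) holds throughout the initial level set, then $O((1+\kappa)\log(1/\epsilon))$ cycles reduce the expected gap by a factor $\epsilon$. This is the order of the bound for independent sampling. The result covers, for example, the Lasso and box-constrained convex quadratic programs.

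## 4. Linear Convergence of newGLMNET

Write $\Delta_k\equiv\Delta(w^k)$, and assume $\Delta_1>0$. Let $\mathbb E_k$ denote expectation given everything before the inner iterations at $w^k$. Define

$$\|u\|_w^2\equiv\sum_jH_{jj}(w)u_j^2 .$$

For non-optimal $w$ with $\Delta(w)$ small, some solution has its support inside that of $w$; see Appendix B.1. We can therefore define

$$\kappa(w)\equiv\min\left\{\frac{\|w-\bar w\|_w^2}{\Delta(w)}:\ \bar w\in W^*,\ \operatorname{supp}\bar w\subseteq\operatorname{supp}w\right\},\qquad \kappa^*\equiv\limsup_{\Delta(w)\downarrow0}\kappa(w).$$

If the solution is unique, the support restriction has no effect near it. Then $\kappa^*$ is the usual local quadratic growth constant in the diagonal norm.

For the global statement, let $\mathcal S\equiv\{w:0<\Delta(w)\le\Delta_1\}$ and

$$\kappa_1\equiv\sup_{w\in\mathcal S}\min_{\bar w\in W^*}\frac{\|w-\bar w\|_w^2}{\Delta(w)},\qquad R_1\equiv\sup_{w\in\mathcal S,\ \bar w\in W^*}\|X(w-\bar w)\|_\infty .$$

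Let $s^*$ be the largest number of nonzero elements in a solution. With $r\equiv\max_i\|x_i\|$, put

$$c_0\equiv\frac{\sigma\beta(1-\sigma)}2,\qquad \theta\equiv\min\Big\{c_0,\ \frac{\sigma^2\beta^2\nu}{2r^2\Delta_1}\Big\},$$

where $\theta=c_0$ if $r=0$.

**Theorem 4.** *For every data set, every $C>0$ and every non-optimal $w^1$, the constants $\kappa^*$, $\kappa_1$ and $R_1$ are finite. The method of Section 2.1 has the following properties.*

*(a) Every line search terminates, and for all $k$,*
$$\mathbb E_k\Delta_{k+1}\le\Big(1-\frac{\theta}{294+144R_1+(15+288s^*)\kappa_1}\Big)\Delta_k .$$
*Without outer shrinking, $s^*$ may be replaced by $0$. Almost surely, $w^k$ converges to a solution.*

*(b) There is $\eta>0$, depending on the problem and the parameters, such that whenever $\Delta_k\le\eta$,*
$$\mathbb E_k\Delta_{k+1}\le\Big(1-\frac{c_0}{15(\kappa^*+20)}\Big)\Delta_k.\tag{7}$$

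Each iteration uses at most $P$ cycles. Thus (7) gives a local bound of $O((1+\kappa^*)\log(1/\epsilon))$ on the total number of CD cycles, with a constant depending only on $\beta$, $\sigma$ and $P$. Strict convexity, uniqueness of the solution and strict complementarity are not required.

Theorem 2 allows the steps after the second cycle to minimize the model exactly. Theorem 4 therefore also covers exact solves, for which the iteration is deterministic. It thus contains the linear convergence theorem of Yuan et al. (2012) for newGLMNET.

## 5. Lower Bounds

The first result shows that $\kappa^*$ is the right parameter on every problem with a unique solution.

**Theorem 5.** *Suppose (1) has a unique solution $w^*$ and $\kappa^*>0$. There are points $w^1$ arbitrarily close to $w^*$ such that, for every choice of permutations,*

$$\Delta_{k+1}\le\Delta_1/4\quad\text{implies}\quad k\ge\frac{\sigma\kappa^*}{9P}.$$

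By (7) and Markov's inequality, the expected number of iterations for this reduction is at most $60(\kappa^*+20)/c_0$ when $\Delta_1\le\eta$. For fixed $\beta,\sigma,P$, its worst value over nearby starting points is therefore $\Theta(1+\kappa^*)$.

The second result shows that (7) fails for a fixed order. It embeds the quadratic example of Sun and Ye (2021) in problem (1).

**Theorem 6.** *Suppose every cycle uses the order $1,\dots,n$. For each $n\ge2$ there is a problem (1) with $l=3n$, a unique solution $w^*$ and $\kappa^*\ge2$ that has the following property. For some points $w^1$ arbitrarily close to $w^*$,*

$$\Delta_{k+1}\le\Delta_1/4\quad\text{implies}\quad k\ge\frac{n^2\kappa^*}{640P}.$$

## 6. Discussions and Conclusions

We have proved linear convergence of newGLMNET with its own inexact inner solver, stopping rule and shrinking. For fixed parameters, random permutations improve its worst-case local complexity over a fixed order by a factor of order $n^2$. This gives a theoretical basis for a choice originally made from experiments.

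The results have several limits. The numerical constants are not optimized, and the lower bounds contain the factor $1/P$. The size of the local region depends on the data, and the global rate also involves $\nu$, $R_1$ and $s^*$. We bound function values, not the time at which the outer subgradient test is met, and we do not include a bias term. Finally, Lemma 1 requires a quadratic smooth part, so it does not cover CD applied directly to the logistic loss.

## Appendix A. Proofs for Section 3

We use the normalization of Section 3.1.

### A.1 Properties of One Step

Fix $x$ and $j$, and drop them from the notation. The function maximized in (4) is 1-strongly concave and vanishes at $s=0$. Its maximizer $s(t)$ therefore satisfies

$$\rho(t)\ge\tfrac12s(t)^2.\tag{8}$$

By standard properties of proximal maps, $s$ is nonincreasing and 1-Lipschitz, and $\rho$ is convex with $\rho'=-s$. Hence

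$$\rho(t+t')\le\rho(t)+|s(t)||t'|+\tfrac12t'^2\le\tfrac12\big(\sqrt{2\rho(t)}+|t'|\big)^2.\tag{9}$$

In particular, $\sqrt{2\phi}$ is 1-Lipschitz.

A CD step changes $z=Ad$ to

$$T(z)=z+s(g+a^Tz)\,a=z-\nabla\phi(z).$$

The map $T$ is nonexpansive. Indeed, it preserves the component orthogonal to $a$, and $t\mapsto t+s(t)$ has slopes in $[0,1]$.

Convexity and (8) also give, for every $y$,

$$\begin{aligned}\|T(z)-y\|^2&=\|z-y\|^2+2\nabla\phi(z)^T(y-z)+\|\nabla\phi(z)\|^2\\&\le\|z-y\|^2+2\phi(y).\end{aligned}\tag{10}$$

### A.2 Proof of Lemma 1

Let $\pi$ be the permutation. Then $z_t=T_{\pi_t}(z_{t-1})$, and step $t$ decreases $q$ by $\delta_t(\pi)\equiv\phi_{\pi_t}(z_{t-1})$. Put $b_t=\mathbb E\delta_t$ and $b_0=0$. Fix $t\in\{0,\dots,N-1\}$ and a position $i$.

If $i>t$, exchanging positions $i$ and $t+1$ preserves both $z_t$ and the distribution of $\pi$. Thus $\mathbb E\phi_{\pi_i}(z_t)=b_{t+1}$.

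If $i\le t$, form $\pi'$ by moving $\pi_i$ to position $t$ and shifting $\pi_{i+1},\dots,\pi_t$ one place to the left. Then $\pi'$ is also uniformly distributed. Let $U=T_{\pi_t}\circ\dots\circ T_{\pi_{i+1}}$, which is the identity if $i=t$. We have

$$z_t(\pi)=U(z_i),\qquad z_{t-1}(\pi')=U(z_{i-1}).$$

By nonexpansiveness and (8), these two points are at distance at most $\sqrt{2\delta_i(\pi)}$. Since $\phi_{\pi_i}(z_{t-1}(\pi'))=\delta_t(\pi')$, inequality (9) gives

$$\phi_{\pi_i}(z_t)\le\Big(\sqrt{\delta_t(\pi')}+\sqrt{\delta_i(\pi)}\Big)^2\le2\delta_t(\pi')+2\delta_i(\pi).$$

Summing over all positions,

$$\mathbb E\Phi^x(z_t)\le(N-t)b_{t+1}+2tb_t+2\sum_{i\le t}b_i .$$

Now sum over $t$. The coefficient of $b_i$ is at most $(N-i+1)+2i+2(N-i)\le3N$. Since $\sum_ib_i$ is the expected decrease of the cycle, the lemma follows. ∎

### A.3 Proof of Theorem 2

**The first cycle.** Let $x$ be its end point, and put $Z=Ax$ and $Q_1=-q(x)$. Among $d^0,\dots,d^{N-1}$, let $\hat d$ be the first point that minimizes $\Phi^0(Ad^t)$. Set

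$$y=A\hat d,\qquad B=\Phi^0(y).$$

Each variable is updated once, so Lemma 1 and (8) give

$$\mathbb EB\le3\,\mathbb EQ_1,\qquad \|\hat d\|^2\le\|x\|^2\le2Q_1.\tag{11}$$

Applying (10) to the steps that follow $\hat d$ gives

$$\|Z-y\|^2\le2B.\tag{12}$$

To prove (5), we may assume $\psi(u)<\infty$ and $u\neq0$. Take $s=\alpha u_j$ in (4), where $0<\alpha\le1$. Since $\psi_j(\alpha u_j)\le\alpha\psi_j(u_j)$, summing over $j$ yields

$$-(g+A^Ty)^Tu-\psi(u)\le\frac B\alpha+\frac\alpha2\|u\|^2 .$$

Choose $\alpha=\min\{1,\sqrt{2B}/\|u\|\}$, or let $\alpha\downarrow0$ if $B=0$. This proves (5).

Because $\Gamma\ge Q_1$, the first two bounds in (6) follow from (11). For the third, let $\mathbb E'$ denote expectation given the first cycle. We claim that

$$\|y\|^2\le288\,\mathbb E'(\Gamma-Q_1)+44B+16Q_1.\tag{13}$$

With (11), this gives

$$\mathbb E\,\hat d^TH\hat d=\mathbb E\|y\|^2\le288(G-\mathbb EQ_1)+148\,\mathbb EQ_1\le288G.$$

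It remains to prove (13).

**Case 1: the procedure stops.** Then $\Gamma-Q_1=\frac12\|Z\|^2$. By (12),

$$\|y\|^2\le2\|Z\|^2+4B=4(\Gamma-Q_1)+4B,$$

so (13) holds.

**Case 2: a second cycle is run.** Let $Q_2$ be its decrease. For either definition of $\Gamma$, we have $\Gamma-Q_1\ge Q_2$.

Substituting $v=x_j+s$ in (4) gives the identity

$$\rho_j^x(t)=\rho_j^0(t-x_j)+tx_j+\psi_j(x_j)-\tfrac12x_j^2 .$$

By (9), $0\le\rho_j^0(t-x_j)\le2\rho_j^0(t)+x_j^2$. Define $h(z)\equiv Z^Tz-\frac12\|Z\|^2$, so that

$$(g+A^Tz)^Tx+\psi(x)=h(z)-Q_1 .$$

Summing the identity over $j$ and using $\|x\|^2\le2Q_1$, we obtain

$$h(z)-2Q_1\le\Phi^x(z)\le h(z)+2\Phi^0(z).\tag{14}$$

Since $h(y)=\frac12\|y\|^2-\frac12\|Z-y\|^2$, it follows that $\Phi^x(y)\le\frac12\|y\|^2+2B$.

Let $z_0'=Z,z_1',\dots$ be the images under $A$ of the points of the second cycle, and put $p_t=z_t'-y$. The point $y$ is fixed given the first cycle. Each variable appears among the first $t$ positions with probability $t/N$. Hence (10) and (12) imply, for $t\le N/12$,

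$$\mathbb E'\|p_t\|^2\le2B+\frac{2t}N\Phi^x(y)\le\tfrac1{12}\|y\|^2+\tfrac73B.\tag{15}$$

Moreover,

$$\begin{aligned}h(z_t')&=\tfrac12\|y\|^2-\tfrac12\|Z-y\|^2+y^Tp_t+(Z-y)^Tp_t\\&\ge\tfrac14\|y\|^2-\|Z-y\|^2-\tfrac32\|p_t\|^2 .\end{aligned}$$

Together with (12), (14) and (15), this shows that for $t\le N/12$,

$$\mathbb E'\Phi^x(z_t')\ge\tfrac18\|y\|^2-\tfrac{11}2B-2Q_1 .$$

At least $N/12$ indices $t\in\{0,\dots,N-1\}$ satisfy $t\le N/12$, and $\Phi^x\ge0$ at the others. Lemma 1, applied to the second cycle, therefore gives

$$\tfrac18\|y\|^2-\tfrac{11}2B-2Q_1\le36\,\mathbb E'Q_2 .$$

This proves (13). ∎

### A.4 Proof of Corollary 3

For (a), we have

$$\Phi^0(z_t)=\tfrac12\|\nabla q(d^t)\|^2\ge\mu(q(d^t)-q^*)\ge\mu(q(d^N)-q^*).$$

Lemma 1 gives $\mu(\mathbb Eq(d^N)-q^*)\le3(q(0)-\mathbb Eq(d^N))$, which rearranges to the claim.

For (b), use Theorem 2 with $G=-\mathbb Eq(d)$, and let $\Delta=q(0)-q^*=-q(u)$. Since $\hat d^THu-\frac12u^THu\le\frac12\hat d^TH\hat d$, inequality (5) gives

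$$\Delta\le B+\sqrt{2B}\|u\|+\tfrac12\hat d^TH\hat d .$$

Taking expectations and using (6),

$$\Delta\le147G+\sqrt{6\kappa G\Delta}\le147G+3\kappa G+\Delta/2 .$$

Hence $G\ge\Delta/(294+6\kappa)$. ∎

## Appendix B. Proof of Theorem 4

### B.1 The Constants Are Finite

This is a standard argument based on Hoffman's bound. The level sets of $f$ are compact because $f(w)\ge\|w\|_1$. Thus $W^*$ is nonempty and $R_1<\infty$.

The loss is a strictly convex function of $Xw$. All solutions therefore share the same $z^*=Xw^*$ and $g^*=\nabla L(w^*)$. Optimality gives $\|g^*\|_\infty\le1$ and $\|w^*\|_1+g^{*T}w^*=0$. Consequently,

$$\Delta(w)=\big[L(w)-L(w^*)-g^{*T}(w-w^*)\big]+\sum_j(|w_j|+g_j^*w_j).$$

Let $K$ be the set on which the last sum vanishes. It is a product of half-lines and copies of $\{0\}$, and $W^*=\{w\in K:Xw=z^*\}$.

On a level set, the bracket is at least a positive multiple of $\|Xw-z^*\|^2$. The sum is at least a positive multiple of $\operatorname{dist}(w,K)$, and hence of its square, because the level set is bounded. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Thus $\operatorname{dist}(w,W^*)^2\le c\,\Delta(w)$ on the level set for some $c$. The diagonal of $H(w)$ is bounded, so $\kappa_1<\infty$.

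For $S\subseteq\{1,\dots,n\}$, let $f_S^*$ be the minimum of $f$ over vectors supported in $S$. Let $\eta_0$ be the smallest positive value of $f_S^*-f^*$, or $\infty$ if there is none. If $0<\Delta(w)<\eta_0$ and $S=\operatorname{supp}w$, then $f_S^*=f^*$, so $\kappa(w)$ is defined. Applying the preceding argument to each of the finitely many restricted problems shows that $\kappa^*<\infty$.

### B.2 The Line Search

The function $\xi(t)=\log(1+e^{-t})$ satisfies $|\xi'''|\le\xi''$. As in Bach (2010), it follows that for $R=\|Xu\|_\infty$ and $t\ge0$,

$$e^{-tR}\nabla^2L(w)\preceq\nabla^2L(w+tu)\preceq e^{tR}\nabla^2L(w).$$

Let $V(w,u)\equiv L(w+u)-L(w)-\nabla L(w)^Tu$. Taylor's formula gives

$$V(w,u)\ge\frac{u^T\nabla^2L(w)u}{2+R},\qquad\text{and}\qquad V(w,u)\le u^T\nabla^2L(w)u\ \text{ if }R\le1.\tag{16}$$

Here we used $\int_0^1(1-t)e^t\,dt<1$ and $\int_0^1(1-t)e^{-tR}\,dt\ge1/(2+R)$. The latter follows from $(2+R)e^{-R}+R-2\ge0$, whose left side vanishes at $0$ and is nondecreasing.

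Since $q_k(d)\le0$, we have $d^TH(w^k)d\le2\Gamma$. If $\lambda\le1$ and $\lambda\|Xd\|_\infty\le1$, then (16) and convexity of the 1-norm give

$$f(w^k+\lambda d)-f(w^k)\le-\lambda\Gamma+2\lambda^2\Gamma .$$

Thus (2) holds if also $\lambda\le(1-\sigma)/2$, and the line search terminates. The accepted $\lambda$ either equals $1$ or follows the rejection of $\lambda/\beta$. In both cases,

$$\Delta_k-\Delta_{k+1}\ge c_0\Gamma\qquad\text{or}\qquad\|X(w^{k+1}-w^k)\|_\infty>\beta.\tag{17}$$

Under the second alternative, $\beta^2<\lambda^2r^2\|d\|^2\le2\lambda^2r^2\Gamma/\nu$. Therefore

$$\Delta_1(\Delta_k-\Delta_{k+1})\ge(\sigma\lambda\Gamma)^2\ge\frac{\sigma^2\beta^2\nu}{2r^2}\,\Gamma .$$

So at every iteration,

$$\Delta_k-\Delta_{k+1}\ge\theta\,\Gamma.\tag{18}$$

### B.3 The Expected Value of $\Gamma$

Fix a non-optimal $w=w^k$ and any $\bar w\in W^*$. Put

$$u=\bar w-w,\qquad R=\|Xu\|_\infty,\qquad \kappa=\|u\|_w^2/\Delta_k,\qquad m=|\operatorname{supp}\bar w\setminus J| .$$

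We show that

$$G\equiv\mathbb E_k\Gamma\ge\frac{\Delta_k}{294+144R+(15+288m)\kappa}.\tag{19}$$

Let $g=\nabla L(w)$, $H=H(w)$ and $\psi_j(t)=|w_j+t|-|w_j|$. By Section 2.1, Theorem 2 applies to $q_k$ restricted to $J$. Extend $\hat d$ by zeros, and let $Y^2=\hat d^TH\hat d$.

Split $u=u'+u''$, with $u'$ supported in $J$ and $u''$ outside $J$. For $j\notin J$ we have $w_j=0$ and $|g_j|<1$, so $-g_ju_j-\psi_j(u_j)\le0$. By (5),

$$\Delta_k+V(w,u)=-g^Tu-\psi(u)\le B+\sqrt{2B}\,\|u'\|_w+\hat d^THu'.\tag{20}$$

We decompose the last term as

$$\hat d^THu'=\hat d^T\nabla^2L(w)u-\hat d^T\nabla^2L(w)u''+\nu\hat d^Tu' .$$

The Cauchy–Schwarz inequality and (16) bound the three parts:

$$\hat d^T\nabla^2L(w)u\le Y\sqrt{(2+R)V(w,u)}\le V(w,u)+\tfrac14(2+R)Y^2,$$

$$|\hat d^T\nabla^2L(w)u''|\le Y\sum_j\sqrt{H_{jj}}\,|u_j''|\le Y\sqrt m\,\|u''\|_w,$$

$$\nu\hat d^Tu'\le\|\hat d\|_w\|u'\|_w .$$

Substitute these into (20), cancel $V(w,u)$, and take expectations using (6). Since $(\sqrt6+\sqrt2)^2<15$,

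$$\begin{aligned}\Delta_k&\le(147+72R)G+(\sqrt6+\sqrt2)\sqrt G\,\|u'\|_w+\sqrt{288mG}\,\|u''\|_w\\&\le(147+72R)G+\sqrt{(15+288m)\,G\kappa\Delta_k}\\&\le(147+72R)G+\tfrac12(15+288m)\kappa G+\tfrac12\Delta_k .\end{aligned}$$

This proves (19).

### B.4 Completion of the Proof

For (a), choose $\bar w$ nearest to $w^k$ in $\|\cdot\|_{w^k}$. Then $\kappa\le\kappa_1$, $R\le R_1$ and $m\le s^*$, with $m=0$ if there is no outer shrinking. Combining (18) and (19) gives the rate.

Moreover,

$$\|w^{k+1}-w^k\|^2\le\frac{2\lambda\Gamma}\nu\le\frac{2\Delta_k}{\sigma\nu}.$$

Since $\sum_k\sqrt{\mathbb E\Delta_k}<\infty$, the path has finite length almost surely. Its limit is optimal because $\Delta_k$ is nonincreasing and $\mathbb E\Delta_k\to0$.

For (b), recall that $Xw$ is constant on $W^*$ and that the level sets are compact. We can choose $\eta\in(0,\eta_0)$ such that

- $\|X(w-w')\|_\infty\le\min\{\beta,1/48\}$ whenever $\Delta(w),\Delta(w')\le\eta$;
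- $\kappa(w)\le\kappa^*+1/5$ whenever $0<\Delta(w)\le\eta$.

Let $0<\Delta_k\le\eta$, and let $\bar w$ attain $\kappa(w^k)$. Then $\operatorname{supp}\bar w\subseteq\operatorname{supp}w^k\subseteq J$, so $m=0$. The denominator in (19) is at most $300+15\kappa^*$. The second alternative in (17) cannot occur, and (7) follows. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5

A CD step of size $s$ in variable $j$ decreases $q_i$ by at least $H_{jj}s^2/2$. Each variable is updated at most $P$ times in an iteration, so $\|d\|_{w^i}^2\le-2Pq_i(d)\le2P\Gamma$. By (2),

$$\|w^{i+1}-w^i\|_{w^i}^2\le\frac{2P}\sigma(\Delta_i-\Delta_{i+1}).$$

Choose starting points $w^1\to w^*$ with $\kappa(w^1)\to\kappa^*$. All iterates stay in the initial level set. Hence the norms $\|\cdot\|_{w^i}$ agree with $\|\cdot\|_{w^*}$ up to a factor $1+o(1)$, uniformly in $i$ and in the permutations. By the Cauchy–Schwarz inequality,

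$$\|w^{k+1}-w^1\|_{w^*}^2\le(1+o(1))\frac{2Pk}\sigma\Delta_1 .$$

On the other hand, $\|w^1-w^*\|_{w^*}=(1+o(1))\sqrt{\kappa^*\Delta_1}$. If $\Delta_{k+1}\le\Delta_1/4$, the definition of $\kappa^*$ gives

$$\|w^{k+1}-w^*\|_{w^*}\le(\tfrac12+o(1))\sqrt{\kappa^*\Delta_1}.$$

Therefore $\|w^{k+1}-w^1\|_{w^*}^2\ge(\frac14-o(1))\kappa^*\Delta_1$. It follows that $k\ge(1-o(1))\sigma\kappa^*/(8P)$, which implies the claim. ∎

### C.2 Proof of Theorem 6

**The data.** For $\omega\in(0,1)$, let $\Sigma=\omega I+(1-\omega)\mathbf 1\mathbf 1^T$ and $A=\Sigma^{1/2}$. Then $A\mathbf 1=a\mathbf 1$ for some $a\ge1$. Use each row of $A$ three times, with labels $+1,+1,-1$. Thus

$$L(w)=C\sum_i\ell((Aw)_i),\qquad \ell(t)=2\log(1+e^{-t})+\log(1+e^t).$$

For $C>2$, the equation $Ca\,\ell'(t)=-1$ has a root $t^*\in(0,\log2)$. The unique solution of (1) is $w^*=(t^*/a)\mathbf 1$, which has positive elements. At this point,

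$$\nabla^2L(w^*)=h\Sigma,\qquad h=C\ell''(t^*)\ge2C/3 .$$

Hence $\kappa^*=2(1+\nu/h)/\omega$, which lies in $[2,4/\omega]$ for large $C$.

**A slow eigenvalue.** Let $M$ be the Gauss–Seidel iteration matrix of $\Sigma$, and put $c=1-\omega$. The equation $Mv=\chi v$ means that

$$\chi\Big(v_j+c\sum_{i<j}v_i\Big)+c\sum_{i>j}v_i=0,\qquad j=1,\dots,n.$$

Try $v_j=\zeta^{j-1}$. The last equation and the differences of consecutive equations hold if

$$\zeta^{n-1}+c(1+\zeta+\dots+\zeta^{n-2})=0,\qquad \chi=\frac{c\zeta}{\zeta-\omega}.$$

As $\omega\downarrow0$, one root $\zeta$ tends to $e^{2\pi\mathrm i/n}$. Since $1-\chi=\omega(\zeta-1)/(\zeta-\omega)$, for each fixed $p$ we have

$$\operatorname{Re}(1-\chi^p)=p\,\omega\,(1-\cos(2\pi/n))+o(\omega).$$

Because $1-\cos(2\pi/n)<20/n^2$, we can fix $\omega$ so small that

$$|1+\lambda(\chi^p-1)|\ge\varrho\equiv1-\frac{20P\omega}{n^2}>0\qquad\text{for all }\lambda\in[0,1],\ 1\le p\le P.\tag{21}$$

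**The limiting iteration.** Consider any sequence

$$u^{k+1}=\big(I+\lambda_k(M^{p_k}-I)\big)u^k,\qquad \lambda_k\in[0,1],\quad 1\le p_k\le P.\tag{22}$$

Let $\tilde v\in\mathbf C^n$ be a unit left eigenvector of $AMA^{-1}$ for $\chi$. Choose a real $u^1$ such that $Au^1$ is a unit vector parallel to the longer of $\operatorname{Re}\tilde v$ and $\operatorname{Im}\tilde v$. Then $|\tilde v^TAu^1|^2\ge1/2$. By (21), for all $k\le k_0\equiv n^2/(160P\omega)$,

$$\|Au^{k+1}\|^2\ge|\tilde v^TAu^{k+1}|^2\ge\tfrac12\varrho^{2k}\ge\tfrac38.\tag{23}$$

**Return to newGLMNET.** Start from $w^1=w^*+\tau u^1$ with small $\tau>0$. Near $w^*$,

$$q_k(d)\ge(\nabla L(w^k)+\mathbf 1)^Td+\tfrac\nu2\|d\|^2 .$$

Every inner iterate has $q_k(d)\le0$, so $\|d\|=O(\|w^k-w^*\|)$. For small $\tau$, all outer iterates and all inner points $w^k+d$ are therefore positive. No variable is shrunk, and each cycle is a Gauss–Seidel sweep for

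$$H(w^k)d=-(\nabla L(w^k)+\mathbf 1).$$

If iteration $k$ uses $p_k$ cycles and step size $\lambda_k$, then

$$w^{k+1}-w^*=S(\lambda_k,p_k,\nu/h)\,(w^k-w^*)+O(\|w^k-w^*\|^2).$$

Here $S$ is a matrix that depends continuously on $\lambda_k$ and $\nu/h$, and equals the matrix in (22) when $\nu/h=0$. The remainder is uniform in $\lambda_k$ and $p_k$.

The horizon $k_0$ does not depend on $C$ or $\tau$. Also, $\Delta(w)=(1+o(1))\frac h2\|A(w-w^*)\|^2$ as $w\to w^*$. Take first $C$ large and then $\tau$ small. By (23), $\Delta_{k+1}>\Delta_1/4$ for all $k\le k_0$. Since $k_0\ge n^2\kappa^*/(640P)$, the theorem follows. ∎
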